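# Emergent rotational symmetry and universality of manyfield inflation in Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of inflation in Gaussian random potentials indicate that the predictions become sharp and universal when the number of fields is large, and that non-Gaussianity stays small. We solve this limit for slow-roll inflation near an approximate critical point, under explicit conditions on the value, gradient and Hessian there. The random couplings to the heavy fields generate a deterministic, rotationally symmetric quartic potential for the light fields, whose number may diverge. All other interactions vanish in the limit. We prove that the number of e-folds, the power spectrum and $f_{\rm NL}$ converge to non-random limits that do not depend on the covariance function. There are two applications. First, $f_{\rm NL}=O(1/N_*)$ for a mode that exits the horizon $N_*$ e-folds before the end. For long inflation $n_s\simeq1-3/N_*$, and the single-field consistency relation holds. Second, for flat or semicircular mass spectra the tilt, running and $f_{\rm NL}$ are fixed by $N_*$ and the total number of e-folds alone.

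## 1 Introduction

A centred, stationary and isotropic Gaussian random field (GRF) $f:\mathbb R^d\to\mathbb R$ is the standard model of a potential with many randomly interacting fields. The covariance functions that exist in every dimension are mixtures of Gaussians:
$$\langle f(\phi)f(\phi')\rangle=B\big(\tfrac12|\phi-\phi'|^2\big),\qquad B(q)=\int e^{-kq}\,\nu(dk).\tag{1.1}$$
We fix any non-zero measure $\nu$ on $(0,\infty)$ whose moments $m_j=\int k^j\nu(dk)$ are all finite. The Gaussian covariance function is $B(q)=e^{-q}$.

For that covariance, Bjorkmo and Marsh [1] showed that the Taylor coefficients at a point become independent when they are conditioned order by order. One can then prescribe the value, gradient and Hessian so that inflation begins, and draw the remaining interactions at random. In simulations with up to 100 fields [2], they found predictions close to those of potentials built from Dyson Brownian motion [3, 4], and proposed that a large-$d$ universality class exists. They also found that $f_{\rm NL}$ is small and close to its single-field value, although multifield effects are substantial.

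This raises two questions: *i)* do the predictions have a limit as $d\to\infty$, and what does it depend on? *ii)* why is $f_{\rm NL}$ small?

Existing analytic work concerns other regimes. Masoumi, Vilenkin and Yamada [5] take the correlation length to be small at a given $d$, and obtain single-field inflection-point inflation, for which $n_s\simeq1-4/N_*$ when inflation is long. Deterministic large-$d$ limits are known for finitely many steps of gradient descent from a typical point [6], but inflation needs a highly atypical point and a diverging number of relaxation times. Kent-Dobias [7] has counted the critical points near marginal minima of the related spherical models, using replicas. We know of no derivation of the manyfield limit of the observables.

In this paper we answer both questions for every covariance function (1.1), under three conditions on the initial data. We prove that the random potential may be replaced by
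$$f_{\rm eff}(\phi)=f_0+g\cdot\phi+\tfrac12\phi\cdot H\phi-\tfrac18\Lambda|\phi|^4,\tag{1.2}$$
with an explicit, non-random $\Lambda$. The covariance function enters only through $\Lambda$, which can be scaled away. The universality class is thus a quartic hilltop with an $O(d)$-symmetric interaction.

The displacement of heavy fields by cubic couplings is familiar, and appears in [5]. The new observation is that the resulting energy averages to a multiple of $|\phi|^4$ in all light directions at once, and dominates the direct couplings among the light fields. Our proof of this adapts Chevet's inequality and Milman's proof of Dvoretzky's theorem (see [8]).

In §2 we state the main theorem, illustrate it and prove it. In §3 we derive its cosmological consequences, and in §4 we discuss its limitations.

## 2 The manyfield limit of a conditioned GRF

We condition on $f(0)=f_0$, $\nabla f(0)=g$ and $\nabla^2f(0)=H$. These data may depend on $d$. The gradient, the traceless part of the Hessian, and the pair $(f_0,\bar H)$ with $\bar H={\rm tr}H/d$ are mutually independent before conditioning. Their covariances with $f(\phi)$ follow from
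$$\langle f(\phi)f_a(0)\rangle=-B'\phi_a,\qquad\langle f(\phi)f_{ab}(0)\rangle=B'\delta_{ab}+B''\phi_a\phi_b .$$
With $q=|\phi|^2/2$, Gaussian regression gives the conditional mean
$$\Phi(q)-\frac{B'(q)}{m_1}\,g\cdot\phi+\frac{B''(q)}{2m_2}\,\phi\cdot H\phi,\tag{2.1}$$
where
$$\Phi=\frac{f_0B}{m_0}+\Big(\bar H+\frac{m_1f_0}{m_0}\Big)\frac{B'+m_1B/m_0+2qB''/d}{m_2-m_1^2/m_0+2m_2/d}-\frac{\bar HqB''}{m_2}.$$
The large fraction equals $qB''/m_2$ if $\nu$ is a point mass. Otherwise its denominator is bounded below. Hence $\Phi(0)=f_0$, $\Phi'(0)=0$, and $|\Phi^{(j)}|\le C_j(|f_0|+\|H\|)$ on $[0,1]$. Constants never depend on $d$.

We use the small-field slow-roll equation, in which the Hubble rate is constant:
$$\frac{d\phi}{dN}=-\kappa\nabla f(\phi),\qquad\phi(0)=0 .$$
For a potential with amplitude $h$, correlation length $\ell$ and initial energy $V_0$, one has $\kappa=hM_{\rm Pl}^2/(\ell^2V_0)$.

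Choose a curvature scale $z=z_d>0$ with $H\ge-z$, and define
$$\Lambda=m\,{\rm tr}(H+2z)^{-1}-\Phi''(0),\qquad m=3m_3-m_2^2/m_1>0.\tag{2.2}$$
For the Gaussian covariance, $\Lambda=2\,{\rm tr}(H+2z)^{-1}+f_0$. We rescale by
$$\phi=ru,\quad r^2=\frac{2z}{\Lambda},\qquad N=N_0t,\quad N_0=\frac1{\kappa z},\qquad M=\frac Hz,\quad b=\frac g{zr},$$
and put $D=M+2\ge1$. The equation of motion becomes $\dot u=-\nabla U$, where
$$U(u)=\frac{f(ru)-f_0}{zr^2}=b\cdot u+\tfrac12u\cdot Mu+W(u).$$

We assume the following as $d\to\infty$.

- **(A1)** The terms in $\Lambda$ do not cancel: $\Lambda\ge c\,\big({\rm tr}(H+2z)^{-1}+|f_0|+\|H\|\big)$ for some $c>0$.
- **(A2)** Heavy fields dominate the trace: $\theta={\rm tr}D^{-2}/{\rm tr}D^{-1}\to0$.
- **(A3)** In an eigenbasis of $M$, the measures $\mu_d=\sum_ib_i^2\delta_{\lambda_i}$ converge vaguely to some $\mu\ne0$. Moreover, $|D^{-\beta}b|\le C$ for some $\beta\in(\frac12,1)$.

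These are verified for flat and semicircular spectra in §3.2.

The *limit model* lives on $L^2(\mu)$. There $M$ is multiplication by $\lambda$, and $b$ is the constant function $1$. It need not be square integrable, but $|e^{-tM}b|\le Ct^{-\beta}$ for bounded $t$. The equation
$$\dot X=-MX-b+|X|^2X,\qquad X(0)=0,\tag{2.3}$$
therefore has a unique solution in Duhamel form, on a maximal interval $[0,T)$. Its potential, with a possibly infinite constant removed, is
$$\hat U_\infty(x)=\tfrac12\tilde x\cdot D\tilde x-|x|^2-\tfrac14|x|^4,\qquad\tilde x=x+D^{-1}b .$$
At finite $d$ we correspondingly write $\hat U=U+\frac12b\cdot D^{-1}b$.

Observables are defined by the $\delta N$ formalism [9, 10]. Let $\tau(u)$ be the time taken to flow from $u$ to a final surface of uniform density. Along the trajectory, set
$$P(t)=|\nabla\tau|^2,\qquad F(t)=\frac{\nabla^2\tau[\nabla\tau,\nabla\tau]}{|\nabla\tau|^4}.$$
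The mode that exits the horizon at time $t$ has a power spectrum proportional to $P(t)$, and
$$n_s-1=\frac1{N_0}\frac{d\ln P}{dt},\qquad\alpha_s=\frac1{N_0^2}\frac{d^2\ln P}{dt^2},\qquad f_{\rm NL}=\frac{5F}{6N_0}.\tag{2.4}$$

**Theorem 1.** *Assume (A1)–(A3). Fix $t_f\in(0,T)$, and take the final surface to be the level set of $\hat U$ at the value $\hat U_\infty(X(t_f))$. With probability tending to one the random trajectory reaches this surface, and the time at which it does so tends to $t_f$. For every $t\in(0,t_f)$, the quantities $F(t)$, $P(t)$ and all derivatives of $P$ converge in probability to those of the limit model (2.3). In particular, their limits do not depend on the covariance function.*

### 2.1 A motivating example

Take the Gaussian covariance, two massless fields $x_1,x_2$, and $d-2$ fields $\chi_i$ with curvature $\Delta$. The terms
$$\tfrac12\Delta\chi_i^2+\tfrac12\chi_i\,\big(f_{i11}x_1^2+2f_{i21}x_1x_2+f_{i22}x_2^2\big)$$
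have a minimum over $\chi_i$ equal to $-1/(8\Delta)$ times the square of the bracket. By [1], the three couplings are conditionally independent, with variances $2,1,2$. The bracket therefore has variance
$$2x_1^4+4x_1^2x_2^2+2x_2^4=2|x|^4 .$$
The conditional means of the fourth derivatives in [1] contribute a further $-f_0|x|^4/8$ to the potential. Summing over $i$, the law of large numbers gives approximately
$$-\tfrac18\big(2(d-2)/\Delta+f_0\big)|x|^4 .$$

For the natural size $\Delta\sim\sqrt d$, this coupling is of order $\sqrt d$, while the cubic couplings among $x_1,x_2$ are of order one. The quartic term produces a curvature of order one at $|x|\sim d^{-1/4}$. There the cubic terms are smaller by a factor $d^{-1/4}$.

In general the spectrum has no gap and the number of light fields diverges. We must also control the dynamics well enough to differentiate $\tau$.

### 2.2 General proof

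#### Additional notation

Put $s=r/z$ and $K=\theta^{-1/4}$. Eigenvectors of $M$ are *light* if $\lambda\le K$ and *heavy* otherwise. We mark the two blocks by $<$ and $>$, and let $n$ be the number of light fields. By (A3), $n\ge1$ for large $d$.

We have $\|D\|\ge1/\theta$ and $n\le(K+2)^2\,{\rm tr}D^{-2}$. Hence (A1) and (A2) give
$$s^2\,{\rm tr}D^{-1}\le C,\qquad r^2\|D\|+r^2|f_0|/z\le C,\qquad s^2n\to0,\qquad r\to0.\tag{2.5}$$

We use the coordinates
$$u=x+M_>^{-1/2}w+\xi(t),$$
where $x$ is light and $w$ is heavy. The shift $\xi$ is either the free heavy motion $-(1-e^{-tM_>})M_>^{-1}b_>$ or its limit $\xi_\infty=-M_>^{-1}b_>$. In both cases the exact equations are
$$\dot x=-M_<x-b_<-\partial_xW,\qquad\dot w=-M_>(w+\partial_wW).\tag{2.6}$$
Derivatives are measured in the norm $|x|^2+|w|^2$, and $Z=t\partial_t$.

By *interpolation* we mean the following consequence of Taylor's theorem. If functions tend to zero uniformly on a ball and have uniformly bounded derivatives of each order, then each derivative tends to zero uniformly on smaller balls.

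#### The emergent symmetry

**Lemma 2.** *One can write*
$$W=\tfrac12w\cdot Q[x,x]+c_4|x|^4+\rho(t,x,w),$$
*where $Q$ is a symmetric bilinear map and $c_4$ is a bounded constant, so that the following hold on events of probability tending to one. The map $Q$ is bounded. Every derivative $Z^j\partial_{x,w}^k\rho$ tends to zero, uniformly in $t\geq 0$ and on bounded sets of $(x,w)$. Finally,*
$$\sup_{|x|=1}\Big|\tfrac18|Q[x,x]|^2-c_4-\tfrac14\Big|\to0.\tag{2.7}$$

*Proof.* Let $\mathcal B_1$ be the light unit ball, and let $\mathcal B_2$ be the image of the heavy unit ball under $M_>^{-1/2}$. Expand $M_>^{-1}b_>$ in eigenvectors, in order of increasing eigenvalue. Let $\mathcal B_3$ be the symmetric convex hull of the partial sums.

The functions $\lambda\mapsto Z^je^{-\lambda t}$ have total variation bounded independently of $t$. Summation by parts gives $Z^j\xi(t)\in C_j\mathcal B_3$. So we need only estimate derivatives of $W$ at points, and in directions, that lie in fixed multiples of $\mathcal B=\mathcal B_1+\mathcal B_2+\mathcal B_3$.

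Let $R_i$ be the radius of $\mathcal B_i$. Let $\Gamma_i=\mathbb E\sup_{v\in\mathcal B_i}G\cdot v$ be its Gaussian width, where $G$ is a standard normal vector. Then
$$R_1=1,\quad R_2\le K^{-1/2},\quad R_3\le CK^{\beta-1},\qquad\Gamma_1\le\sqrt n,\quad\Gamma_2^2\le{\rm tr}M_>^{-1},\quad\Gamma_3\le2R_3 .$$
The last bound is Doob's inequality. By (2.5), $s\Gamma_2$ is bounded, while $s\Gamma_1$, $s\Gamma_3$, $R_2$ and $R_3$ tend to zero.

*The conditional mean.* By (2.1), with $q=r^2|u|^2/2$, the mean of $W$ is
$$\frac{\Phi(q)-f_0}{zr^2}-\Big(\frac{B'(q)}{m_1}+1\Big)b\cdot u+\frac12\Big(\frac{B''(q)}{m_2}-1\Big)u\cdot Mu .$$
The first term is $c_4|u|^4+O(r^2)$ with all derivatives, where $c_4=\Phi''(0)/(4\Lambda)$. We may replace $|u|^4$ by $|x|^4$ because $R_2,R_3\to0$. The two brackets and their $u$-derivatives are $O(r^2)$. For $v,v'\in\mathcal B$,
$$|b\cdot v|+|v\cdot Mv'|\le C\big(K+b_>\cdot M_>^{-1}b_>\big)\le C\big(\|D\|^{1/4}+\|D\|^{2\beta-1}\big)=o(r^{-2}).$$
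The last two terms of the mean can therefore be put into $\rho$.

*The fluctuation.* Let $\tilde f$ be the conditioned field minus its mean. It vanishes to second order at the origin. Conditioning reduces variances, so the spectral representation of (1.1) gives
$${\rm Var}\,\nabla^j\tilde f(\phi)[v_1,\dots,v_j]\le(2j-1)!!\,m_j\prod_i|v_i|^2.\tag{2.8}$$

We use the Sudakov–Fernique inequality [8] in the following form. If a centred Gaussian process on a product of sets has increments of variance at most $\sum_ic_i^2|v_i-v_i'|^2$, then its expected supremum is at most the sum of the widths of the sets, weighted by $c_i$. For $S=\nabla^3\tilde f(0)$, this gives
$$\mathbb E\sup_{\mathcal B_i\times\mathcal B_j\times\mathcal B_k}s|S|\le Cs\,(\Gamma_iR_jR_k+R_i\Gamma_jR_k+R_iR_j\Gamma_k).$$
The right side tends to zero unless $(i,j,k)$ is a permutation of $(1,1,2)$. So of the cubic term $sS[u,u,u]/6$, only $\frac12w\cdot Q[x,x]$ survives, where
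$$Q[x,x]=sM_>^{-1/2}S[x,x,\cdot\,]_> .$$

Next, for $j\ge4$, apply the same inequality to $\nabla^j\tilde f(ru)[v_1,\dots,v_j]$, indexed by $u$ and the $v_i$. Increments in $u$ are controlled by (2.8) at order $j+1$. The expected supremum is $O(\Gamma_1+\Gamma_2+\Gamma_3)=O(1/s)$. By Taylor's formula, each derivative of the remainder of $\tilde f(ru)/(zr^2)$ beyond cubic order is at most $Csr$ times such a supremum. It is thus $O(r)$ in expectation.

*The quartic form.* Fix a light unit vector $x$, and let $e,e'$ be heavy. Before conditioning, $\nabla^3f(0)[x,x,e]$ and $\nabla^3f(0)[x,x,e']$ have covariance $3m_3\,e\cdot e'$. The covariance of the first with $\nabla f(0)$ is $-m_2e$, and it is uncorrelated with the even derivatives. The conditional covariance is therefore $m\,e\cdot e'$.

So $Q[x,x]$ is a centred Gaussian vector with covariance $ms^2M_>^{-1}$. This matrix has norm $O(s^2)$, and by (2.5) its trace is
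$$ms^2\,{\rm tr}D^{-1}+o(1)=\frac{2m}{\Lambda}\,{\rm tr}(H+2z)^{-1}+o(1)=2+8c_4+o(1).$$
By Gaussian concentration, $|Q[x,x]|^2$ differs from this trace by more than a fixed $\varepsilon$ with probability at most $2e^{-c_\varepsilon/s^2}$.

The supremum of the modulus of a homogeneous quartic on the unit sphere is at most twice its maximum on a suitable net of $e^{Cn}$ points. Since $s^2n\to0$, a union bound proves (2.7), and polarisation bounds $Q$. Markov's inequality and a diagonal argument provide events on which all these estimates hold together. ∎

From now on we work on these events, so the argument is deterministic.

#### Eliminating the heavy fields

Let $X_d(t;x_0)$ solve the *truncated model*
$$\dot X_d=-M_<X_d-b_<+|X_d|^2X_d,\qquad X_d(0)=x_0 .$$

**Lemma 3.** *Let $(x_0,w_0)$ range over a uniformly bounded open set, on which $|X_d|\le R$ for $0\le t\le t_2$. For large $d$, the solution of (2.6) exists on $[0,t_2]$, and each derivative $Z^j\partial^k_{x_0,w_0}(x,w)$ is uniformly bounded. Moreover $x-X_d\to0$ uniformly, and $w+\frac12Q[x,x]\to0$ uniformly on $[t_1,t_2]$ for every $t_1>0$.*

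*Proof.* For a self-adjoint $A\ge0$, let
$$\mathcal R_AY(t)=\int_0^tAe^{-(t-\sigma)A}Y(\sigma)\,d\sigma .$$
By de Simon's theorem [11], $\mathcal R_A$ is bounded on Hilbert-space-valued $L^p(0,\infty)$ for $1<p<\infty$. Its norm is bounded in terms of $p$ alone, since the multiplier $A(A+i\omega)^{-1}$ obeys the Mikhlin bounds with absolute constants. On an interval $[0,t']$, it is therefore also bounded in the norm
$$\|Y\|_{(p)}=\sup_{0<t\le t'}\Big(\frac1t\int_0^t|Y|^p\Big)^{1/p}.$$
Since $tY(t)=\int_0^t(Y+ZY)$, we have
$$\sup|Y|\le\|Y\|_{(p)}+\|ZY\|_{(p)}.\tag{2.9}$$

Suppose that $|x|\le R+1$ and $|w|\le R'$ on $[0,t']$, with $t'\le t_2$. We show that both bounds improve for large $d$, provided that $R'$ is large enough. By continuity they then hold on $[0,t_2]$.

*The bound on $w$.* Let $C_R$ denote constants independent of $R'$. From
$$w=e^{-tM_>}w_0-\mathcal R_{M_>}\big(\tfrac12Q[x,x]+\partial_w\rho\big)$$
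we get $\|w\|_{(2)}\le C_R$. Thus $L=\partial_xW-2x$ also satisfies $\|L\|_{(2)}\le C_R$. Since
$$\dot x=-D_<e^{-tD_<}x_0-e^{-tD_<}b_<-L+\mathcal R_{D_<}L,$$
it follows that $\|Zx\|_{(2)}\le C_R$. Finally, $\partial_tZ=(Z+1)\partial_t$ gives
$$Zw=-\mathcal R_{M_>}\big(w+(Z+1)\partial_wW\big),$$
where $Z$ acts as a total derivative. Because $W_{ww}\to0$, we obtain $\|Zw\|_{(2)}\le C_R+o(1)\|Zw\|_{(2)}$. By (2.9), $|w|\le C_R$, and we take $R'$ larger than this.

*Higher derivatives.* We show by induction on $j+k$ that $Y=Z^j\partial^k(x,w)$ is bounded in each norm $\|\cdot\|_{(p)}$, for large $d$. Differentiating (2.6) gives
$$\dot Y_x=-D_<(Y_x+G_1)-(W_{xx}-2)Y_x-W_{xw}Y_w-G_2-\delta_{k0}b_<,$$
$$\dot Y_w=-M_>\big(Y_w+W_{wx}Y_x+W_{ww}Y_w+G_3\big),$$
with bounded initial values. The $G_i$ are sums of bounded multilinear expressions in derivatives of lower order. By Hölder's inequality they are bounded in $\|\cdot\|_{(p)}$.

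Put $J(t)=\int_0^t|Y_x|^p$. In the second equation the $W_{ww}$ term can be absorbed, which gives $\int_0^t|Y_w|^p\le C(t+J(t))$. Duhamel's formula for the first equation then gives $J(t)\le Ct+C\int_0^tJ$. Hence $J(t)\le Ct$, and the induction is complete. Pointwise bounds follow from (2.9).

*Convergence.* The vector $e=w+\frac12Q[x,x]$ is bounded and satisfies
$$\dot e=-M_>(e+\partial_w\rho)+Q[x,\dot x].$$
Since $M_>\ge K$ and $|\dot x|\le C/t$, its norm in $L^2(t_1,t')$ is at most $CK^{-1/2}+C/(Kt_1)+o(1)$. As $t_1$ is arbitrary, $\int_0^{t'}|e|\to0$. By (2.7),
$$-\partial_xW=\nabla_x\big(\tfrac18|Q[x,x]|^2-c_4|x|^4\big)+O(|e|)+o(1)=|x|^2x+O(|e|)+o(1).$$
Gronwall's inequality gives $x-X_d\to0$, which improves the bound on $x$. Since $\dot e$ is bounded on $[t_1,t_2]$, we also have $e\to0$ uniformly there. ∎

The derivative bounds apply equally to the truncated model, on taking no heavy fields and $W=-|x|^4/4$. In that case they hold on any Hilbert space, and depend only on the order, $R$, $t_2$, $\beta$ and $|D^{-\beta}b|$. By approximation they extend to unbounded $M\ge-1$, and so to (2.3).

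#### From the truncated model to the limit model

The Picard iterates of
$$X(t)=-\int_0^te^{-\sigma M}b\,d\sigma+\int_0^te^{-\sigma M}\big(|X|^2X\big)(t-\sigma)\,d\sigma$$
are non-positive and decreasing in $t$, pointwise in $\lambda$. It follows that
$$-\dot X(t)\ge e^{-tM}b>0.\tag{2.10}$$
Since $d\hat U_\infty/dt=-|\dot X|^2$, the trajectory crosses the final surface transversally. For positive times we may write $D\tilde X=-\dot X+2X+|X|^2X$. The potential along the flow is therefore a smooth function of the time and the initial point, and so $\tau$ is smooth near $X(t)$. Its gradient $p(t)$ solves
$$\dot p=(M-|X|^2)p-2X(X\cdot p),\qquad p(t_f)=-\dot X/|\dot X|^2.\tag{2.11}$$

In both models, reflection in the cyclic subspace generated by $b$ and $M$ is a symmetry. Thus $p$ lies in that subspace, and $P$ and $F$ depend only on the spectral measure of $b$. This lets us realise all the models on one space.

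Choose $\beta'\in(\beta,1)$. By (A3), the measures $(\lambda+2)^{-2\beta'}\mathbf 1_{\lambda\le K}\,\mu_d$ converge weakly. Their masses $c_d^2$ converge, and the quantile functions $\lambda_d$ of their normalisations converge almost everywhere. On $L^2(0,1)$, let $M_d$ be multiplication by $\lambda_d$, and let $b_d=c_d(\lambda_d+2)^{\beta'}$.

By dominated convergence, $e^{-tM_d}$ converges strongly. The vectors $D_d^{-1}b_d$ and $e^{-tM_d}b_d$ converge in norm for $t>0$. Gronwall's inequality shows that solutions with convergent initial data converge, uniformly on compact subintervals of the limiting interval of existence. Their time derivatives converge for $t>0$ by interpolation. Hence so do the potentials and the crossing times.

Applying Gronwall's inequality backwards to (2.11), we find that $p$ converges in norm. Since $\tau$ converges pointwise and has uniformly bounded third derivatives, $\nabla^2\tau[p,p]$ converges too. Thus $P$ and $F$ of the truncated model converge to those of (2.3).

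#### The observables

It remains to compare the random and truncated models. First apply Lemma 3 from $u=0$, with the time-dependent shift. At any time $t>0$ we may then change to the shift $\xi_\infty$. This changes $w$ by $e^{-tM_>}M_>^{-1/2}b_>$, which tends to zero with all its time derivatives.

Now restart the flow at time $t$, with $x_0$ in a small fixed ball around $X_d(t;0)$ and $w_0$ in a large fixed ball. Up to a constant that tends to zero,
$$\hat U=\tfrac12\tilde x\cdot D_<\tilde x-|x|^2+\tfrac12|w|^2+W,\qquad D_<\tilde x=-\dot x+2x-\partial_xW .$$
By Lemma 3, this has bounded derivatives in the time and the initial data, away from the restarting time. By Lemma 3 and (2.7), $\frac12|w|^2+W=-\frac14|x|^4+o(1)$. So $\hat U$ differs from its value in the truncated model by $o(1)$, and by interpolation the same holds for its derivatives. The implicit function theorem gives
$$\tau(x_0,w_0)=\tau_{\rm trunc}(x_0)+o(1),\tag{2.12}$$
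together with derivatives of every order, all of which are bounded.

The observables involve the Euclidean gradient $p=\nabla_u\tau$. Its heavy part is $M_>^{1/2}\partial_w\tau$, which (2.12) does not yet control. As a displacement, $p$ has coordinates $(p_<,\pi)$, with $\pi=M_>^{1/2}p_>$.

Differentiating $\nabla\tau\cdot\nabla U=1$ gives $\dot p=\nabla^2U\,p$ along the trajectory. The heavy block of this equation reads
$$\frac d{dt}\,\partial_w\tau=(1+W_{ww})\pi+W_{wx}\,p_< .$$
The left side and $p_<=\partial_x\tau$ have bounded time derivatives of every order. Since $W_{ww}\to0$, so does $\pi$. Consequently
$$P=|p_<|^2+\pi\cdot M_>^{-1}\pi=|\nabla\tau_{\rm trunc}|^2+o(1),\qquad\nabla^2\tau[p,p]=\nabla^2\tau_{\rm trunc}[p_<,p_<]+o(1).$$
The time derivatives of $P$ are bounded, so they converge by interpolation. This proves Theorem 1. ∎

### 2.3 Summary

The heavy fields generate the quartic term in (1.2), but their own fluctuations do not contribute to $\delta N$. All that remains of the initial data is the measure $\mu$.

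The limit model reduces to one scalar equation, by the integrating factor familiar from the spherical model [12]. For a solution that starts at $x$, put $\gamma=\exp(-\int_0^t|X|^2)$ and $\psi=\gamma X$. Then
$$\psi(t)=e^{-tM}x-\int_0^te^{-(t-\sigma)M}\gamma(\sigma)\,b\,d\sigma,\qquad\gamma(t)^2=1-2\int_0^t|\psi|^2.\tag{2.13}$$
The solution blows up at the first zero of $\gamma$. On the scale of the limit model, this is the end of slow roll.

## 3 Applications

We first remove the dependence on the final surface and bound $f_{\rm NL}$. We then specialise to mass spectra with a power-law edge.

### 3.1 Small non-Gaussianity and the consistency relation

Suppose that $T<\infty$. Write $N_{\rm tot}=N_0T$ and $N_*=N_0(T-t)$.

**Theorem 4.** *As $t_f\to T$, the observables of the limit model converge to those obtained by taking $\tau$ to be the blow-up time. These satisfy $|f_{\rm NL}|\le C_\mu/N_*$ for all $0<N_*\le N_{\rm tot}$, where $C_\mu$ depends only on $\mu$. As $N_*/N_{\rm tot}\to0$,*
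$$n_s-1\sim-\frac3{N_*},\qquad\alpha_s\sim-\frac3{N_*^2},\qquad f_{\rm NL}\sim\frac5{4N_*}\sim\frac5{12}(1-n_s).\tag{3.1}$$

The last relation is the single-field consistency relation [13]. Here it holds however many fields take part in inflation.

*Proof.* By (2.13) with $x=0$, the vector $\psi(t)$ has a non-zero limit at $T$. Hence $|X|^2\sim1/(2(T-t))$, and $X/|X|$ converges.

Take $t_0$ close to $T$, and put $\omega=|X(t_0)|^2$. Divide $x$, $M$, $b$ and $\hat U_\infty$ by $\omega^{1/2}$, $\omega$, $\omega^{3/2}$ and $\omega^2$ respectively, and multiply time by $\omega$. The equation keeps its form, and $X(t_0)$ becomes a unit vector $v_0$. As $t_0\to T$,
$$e^{-\tau\sigma M}v_0=v_0+o(1),\qquad|e^{-\tau\sigma M}b|=o(1)\,\sigma^{-\beta},\tag{3.2}$$
uniformly for $0<\sigma\le1$ and complex $\tau$ near $\frac12$.

Write the rescaled final potential as $-1/(4\eta^4)$, and the final value of $\gamma$ as $\eta\zeta$. The value $\eta=0$ corresponds to blow-up. We complexify the Hilbert space, keeping the dot product bilinear. With time written as $\tau\sigma$, equation (2.13) and the final condition become a fixed-point problem for $(\psi,\tau,\zeta)$:
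$$\psi(\sigma)=e^{-\tau\sigma M}x-\tau\int_0^\sigma e^{-\tau(\sigma-\sigma')M}\gamma(\sigma')\,b\,d\sigma',$$
$$\tau=\frac{1-\eta^2\zeta^2}{2\int_0^1\psi\cdot\psi},\qquad\zeta=\big[(\psi(1)\cdot\psi(1))^2+E_\eta\big]^{1/4}.$$
Here $\gamma(\sigma)=(\eta^2\zeta^2+2\tau\int_\sigma^1\psi\cdot\psi)^{1/2}$.

The term $E_\eta$ is $-4\gamma(1)^4$ times the non-quartic part of the final potential. Using $MX+b=-\dot\psi/\gamma$, it is a polynomial expression bounded by $C\eta^2(1+|\dot\psi|)$. The final velocity in this expression is
$$\dot\psi=-Me^{-\tau M}x-\gamma(0)e^{-\tau M}b-\int_0^1e^{-\tau(1-\sigma)M}\gamma'(\sigma)\,b\,d\sigma .$$

Fix a small $\delta$, and let $|x-v_0|<\delta/4$. Consider the domain
$$\sup|\psi-v_0|<\delta,\qquad|\tau-\tfrac12|<2\delta,\qquad|\zeta-1|<2\delta,$$
with $\psi$ continuous. On it $|\gamma'|\le C/\eta$, so $E_\eta=O(\eta)$, and we set $E_0=0$. By (3.2), for $t_0$ near $T$ and small $\eta$, the right-hand sides map this domain holomorphically into the concentric one with radii $\delta/2$, $3\delta/2$ and $3\delta/2$.

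The Earle–Hamilton theorem [14] states that a holomorphic map sending a bounded domain of a Banach space strictly inside itself is a strict contraction in the Carathéodory–Riffen–Finsler metric, and has a unique fixed point. That metric is equivalent to the norm on the smaller domain. The fixed point is therefore holomorphic in $x$, and real for real $x$. It differs by $O(\eta)$ from the fixed point at $\eta=0$, because the map does.

By Cauchy's estimates, $\tau$ and all its derivatives converge as $\eta\to0$. Composing with the smooth flow up to $t_0$ gives the same convergence near $X(t)$, for every $t\in[0,T)$. This proves the first claim.

Now set $\eta=0$ and $x=v_0+v$, and let $t_0\to T$. By (3.2),
$$\frac1{2\tau}=1+2v_0\cdot v+\int_0^1|e^{-\tau\sigma M}v|^2d\sigma+o(1)$$
for real $v$. The derivatives of $\tau$ are uniformly bounded, so $\nabla\tau(v_0)=-v_0+o(1)$. Along the line $v=\varepsilon v_0$ we have $\tau\to\frac12(1+\varepsilon)^{-2}$, so $\nabla^2\tau[v_0,v_0]\to3$. Undoing the rescaling,
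$$P(t)\sim8(T-t)^3,\qquad F(t)\sim\frac3{2(T-t)}.$$

The first relation may be differentiated. Indeed, Lemma 3 applied to the rescaled flow from time $T-2(T-t_0)$ bounds the time derivatives of the rescaled trajectory near $t_0$. It thus bounds those of the rescaled $P$, and interpolation applies. Equation (2.4) now gives (3.1).

Finally, by (2.10) and (2.11), $p(t)\ge e^{-(t_0-t)M}p(t_0)\ge0$ pointwise for $t\le t_0$. This persists as $t_f\to T$, so $P>0$ on $[0,T)$. Hence $(T-t)F(t)$ extends continuously to $[0,T]$ and is bounded. ∎

### 3.2 Flat and semicircular mass spectra

Let $\varrho$ be a bounded probability density on $[0,1]$, with $\varrho(\lambda)\sim c\lambda^{a-1}$ at zero and $1\le a<2$. A flat spectrum has $a=1$, and a semicircle with its edge at zero has $a=\frac32$.

Let the $i$th eigenvalue of $H$ be $\Delta$ times the $i/d$ quantile of $\varrho$. Spread the gradient evenly, so that $g_i^2=|g|^2/d$. Suppose that $z$ and $g$ satisfy
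$$z^{3-a}=\frac{c\,\Lambda|g|^2}{2\Delta^a},\qquad\frac z\Delta\to0,\qquad d\Big(\frac z\Delta\Big)^a\to\infty.\tag{3.3}$$
The last two conditions say that many fields have curvature of order $z$, but that they are a vanishing fraction of the total. They hold, for example, if $\Delta\sim\sqrt d$ while $\kappa$ and $N_0$ are fixed.

**Corollary 5.** *Assume (3.3). Suppose either that the covariance is Gaussian, $f_0\ge0$ and $\Delta=O(\sqrt d)$, or that the covariance is arbitrary and $\Delta+|f_0|=o(\sqrt d)$. Then Theorems 1 and 4 apply with $\mu(d\lambda)=\lambda^{a-1}d\lambda$ on $(0,\infty)$, for which the blow-up time $T_a$ is finite. In the limit,*
$$N_{\rm tot}=\frac{T_a}\kappa\Big(\frac{2\Delta^a}{c\,\Lambda|g|^2}\Big)^{1/(3-a)},\tag{3.4}$$
*and, with $\vartheta=N_*/N_{\rm tot}$,*
$$n_s=1-\frac{\mathcal S_a(\vartheta)}{N_*},\qquad\alpha_s=-\frac{\mathcal A_a(\vartheta)}{N_*^2},\qquad f_{\rm NL}=\frac{\mathcal F_a(\vartheta)}{N_*}.\tag{3.5}$$
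*The three functions are continuous on $(0,1)$ and depend only on $a$. They tend to $3$, $3$ and $\frac54$ as $\vartheta\to0$. The function $\mathcal F_a$ is bounded, and $\mathcal S_a$ takes every value in $[0,3)$.*

*Proof.* Condition (A1) follows from (2.2) and ${\rm tr}(H+2z)^{-1}\ge d/(\Delta+2z)$.

Put $n_0=d(z/\Delta)^a$. The number of eigenvalues of $M$ below $\lambda$ is at most $Cn_0\lambda^a$ for all $\lambda\geq0$. For fixed $\lambda>0$ it is asymptotic to $cn_0\lambda^a/a$. Since $a<2$, we get ${\rm tr}D^{-2}=O(n_0)$. Since $a\ge1$, Fatou's lemma gives ${\rm tr}D^{-1}/n_0\to\infty$. This is (A2).

By (3.3), $b_i^2=1/(cn_0)$. The same counting estimates give (A3), with the stated $\mu$ and any $\beta\in(a/2,1)$.

Suppose that $T_a=\infty$. By (2.10), $|X|^2\ge c't^{2-a}$, so eventually $|X|^2\ge2$. The positive function $I=\int_0^1X^2d\mu$ then satisfies $\dot I\ge2(|X|^2-1)I\ge I^2$. It blows up in finite time, which is a contradiction.

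Equations (3.4) and (3.5), and the limits as $\vartheta\to0$, now follow from Theorems 1 and 4. Lastly, (2.11) gives
$$\dot P=2p\cdot Mp-2|X|^2P-4(X\cdot p)^2 .$$
As $t\to0$ the last two terms vanish, while $\liminf p\cdot Mp\ge p(0)\cdot Mp(0)>0$. So $\mathcal S_a$ is negative near $\vartheta=1$, and the intermediate value theorem applies. ∎

In terms of the initial slow-roll parameter $\epsilon_V\propto|g|^2$, equation (3.4) gives $N_{\rm tot}\propto\epsilon_V^{-2/3}$ for the semicircle. For the flat spectrum it gives $\epsilon_V^{-1/2}$, up to a logarithm in $\Lambda$. Both differ from the inflection-point law $\epsilon_V^{-1/4}$ of [5].

The observed tilt $n_s\approx0.965$ at $N_*=55$ corresponds to $\mathcal S_a\approx1.9$. It is therefore attained at a finite $N_{\rm tot}$ for every $a$.

## 4 Conclusions

Under (A1)–(A3), manyfield inflation in a GRF has a deterministic limit that does not depend on the covariance function. This identifies a universality class of the kind proposed in [2]. The couplings to the heavy fields average to a rotationally symmetric quartic interaction, and the observables follow from the scalar equation (2.13). Non-Gaussianity is of order $1/N_*$, and it obeys the single-field consistency relation when inflation is long.

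The result has several limitations.

- It concerns the slow-roll equation with a constant Hubble rate, and the classical $\delta N$ formulae. The limit $d\to\infty$ is taken before $t_f\to T$, and the later fast-roll and reheating stages are not treated.
- We have not evaluated $T_a$, $C_\mu$ or the functions in (3.5) numerically.
- For a flat spectrum $\theta$ vanishes only logarithmically, so corrections at $d=100$ may be sizeable.
- We have not shown that potentials built from Dyson Brownian motion lie in the same class.
- Condition (A1) excludes $\Lambda\le0$, and also one natural borderline case. For the Gaussian covariance, the typical Hessian at the height $f_0=-2\sqrt d$ has a semicircular spectrum with its edge at zero, and the two terms in $\Lambda$ cancel at leading order. The manyfield limit at this threshold remains open.
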